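# On Optimal Size and Depth of Quadratic Networks for Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic neuron replaces the affine map of a conventional neuron by a quadratic one. Fan, Li, Wang, Lai and Wang proved that ReLU networks of such neurons represent every univariate polynomial spline. Later constructions cover multivariate meshes, with a number of neurons proportional to the dimension of the spline space. We replace this dimension by its square root and prove matching lower bounds. For continuous splines of degree $k>d$ on any triangulation with $n$ simplices in $\mathbb R^d$, the least number of neurons is $\Theta(\sqrt{nk^d}+N_1)$, where $N_1$ is the number needed for linear splines on the same mesh. It is $\Theta(\sqrt{nk^d})$ if $d\le2$, if the mesh is shape-regular, or if $k$ is large relative to $n$. In these cases, for all $k$ above a constant, the optimal size is attained at depth exactly $\lceil\log_2k\rceil$, which is the least depth possible at any size.

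## I. INTRODUCTION

What a neural network can express depends on its neurons as well as on its connections. With ReLU activation, conventional neurons produce piecewise linear functions, while quadratic neurons produce piecewise polynomials. Fan *et al.* [1, Proposition 1] turned this observation into a universal spline theorem: every univariate polynomial spline is exactly a quadratic network, whereas a spline with a nonlinear piece is never a conventional network.

That theorem leaves the price of exactness open. Its construction spends one polynomial module on each piece, so the size grows at least linearly with the number of pieces. The multivariate case is only asserted in a remark, and no lower bound is given. For splines of degree $k$ on $n$ simplices in $\mathbb R^d$, the best later bounds that we know are of order $nk^d$ neurons [3], [5], [6].

Since $N$ neurons carry about $N^2$ weights, counting leaves room for $N\approx\sqrt{nk^d}$. To reach this size, different pieces must share their neurons, although a network is continuous and cannot switch between pieces. To reach depth $\lceil\log_2k\rceil$ as well, every layer must double the degree, including the layers that locate the input in the mesh. We meet both requirements by using positively homogeneous lookup tables, through which a monomial factor can be carried.

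**Main Contributions.** Let $N_k(\mathcal T)$ be the least number of neurons that suffices for every continuous spline of degree $k$ on a triangulation $\mathcal T$. Our main result, Proposition 2, shows that for every $\mathcal T$ and every $k>d$,
$$N_k(\mathcal T)=\Theta\big(\sqrt{nk^d}+N_1(\mathcal T)\big).$$
It also gives networks with $O(\sqrt{nk^d}+n^{1-1/d})$ neurons and depth $\max\{\lceil\log_2k\rceil,O(1)\}$. The term $n^{1-1/d}$ disappears on shape-regular meshes. In the setting of [1], the optimal size is therefore $\Theta(\sqrt{nk})$. Proposition 3 gives a further saving for highly smooth univariate splines.

## II. RELATED WORK

**Exact representation of splines.** The modules of [1] come from the representation of univariate polynomials in [2]. Longo *et al.* [3] represented high-order finite elements using ReLU, ReLU$^2$ and step activations, and He and Xu [4] removed the step activation. Opschoor and Schwab [5] obtained, on shape-regular meshes, logarithmic depth and a number of neurons and nonzero weights proportional to the dimension of the spline space. Hu and Xu [6] determined the optimal depth when all activations up to ReLU$^k$ are allowed. That is a different model, and their bound for the last hidden layer is again the dimension of the space. Lai and Lim [7] proved that splines on polyhedral partitions are max–min combinations of polynomials, which implies that they are quadratic networks. The max–min representation can fail on curved partitions [8].

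**Square-root constructions.** Two boundary cases of our result are classical. Paterson and Stockmeyer [9] evaluate one univariate polynomial with $\Theta(\sqrt k)$ nonscalar multiplications. Lovett [10] gave a multivariate version that loses a factor polynomial in the degree and the dimension. Daubechies *et al.* [11] represent univariate linear splines with $O(\sqrt n)$ ReLU neurons; see also [12]. Our lookup table is a vector-valued homogeneous form of their two-level idea.

We also use the description of splines by products of hat functions [13], [4], Estrin's evaluation scheme [14], and the idea of perfect hashing [15]. The Appendix repairs inexact comparisons with several shifted copies, in the spirit of [16]. Its coverings rest on cuttings [17], [18], and follow ideas developed for simplices in [19] and for box decompositions in [20].

## III. EXPRESSIVITY OF QUADRATIC NETWORKS

Let $\sigma$ be the ReLU. As in [1], a quadratic neuron with input $z$ computes $\sigma(q(z))$, where
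$$q(z)=(z^\top w^r+b^r)(z^\top w^g+b^g)+(z\odot z)^\top w^b+c .$$
A quadratic network of *depth* $H$ is $q_H\circ\sigma\circ q_{H-1}\circ\cdots\circ\sigma\circ q_1$, where every coordinate of every $q_h$ has this form and $q_H$ is scalar. Its *size* is the total number of neurons. A *conventional* network has affine layers, and we allow it several outputs.

### A. Spline Spaces

A *triangulation* $\mathcal T$ is a simplicial complex in $\mathbb R^d$ whose maximal faces are $n$ simplices of dimension $d$. Their union $\Omega$ need not be convex or connected. A simplex is *$\gamma$-regular* if it contains a ball whose radius is its diameter divided by $\gamma$, and $\mathcal T$ is $\gamma$-regular if its $d$-simplices are. Implied constants depend only on $d$, and also on $\gamma$ when regularity is assumed.

Let $S_k(\mathcal T)$ be the space of continuous functions on $\Omega$ that are polynomials of degree at most $k$ on each simplex. A network *computes* a function if the two agree at every point of its domain. Thus $N_k(\mathcal T)$ is the least $N$ such that each member of $S_k(\mathcal T)$ is computed by a quadratic network of size at most $N$.

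Shift the coordinate functions $x_1,\dots,x_d$ so that they are nonnegative on $\Omega$, and put $x_0=1$. For $\alpha\in\mathbb N^{d+1}$ we call $x^\alpha$ a monomial of degree $|\alpha|$. The monomials of degree $k$ span the polynomials of degree at most $k$. Let $\lambda_v\in S_1(\mathcal T)$ be the hat function of a vertex $v$, and let $\lambda_F$ be the product of the $\lambda_v$ over the vertices of a face $F$.

**Lemma 1.** *The space $S_k(\mathcal T)$ is spanned by the products $\lambda_Fx^\alpha$, where $F$ has $j\le k$ vertices and $|\alpha|=k-j$.*

*Proof.* Suppose that $f\in S_k(\mathcal T)$ vanishes on all faces with fewer than $j$ vertices, which is no condition for $j=1$. On a face $F$ with $j$ vertices, $f$ is divisible by the barycentric coordinates of $F$. So $f=\lambda_Fp_F$ on $F$ for a polynomial $p_F$ on $\mathbb R^d$ of degree at most $k-j$, with $p_F=0$ if $j>k$. The function $\lambda_F$ vanishes on every other face with at most $j$ vertices. Hence $f-\sum_F\lambda_Fp_F$ vanishes on all faces with at most $j$ vertices. Repeat up to $j=d+1$. ∎

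**Proposition 1 (Lower Bounds).** *Let $V$ be a linear subspace of $S_k(\mathcal T)$. For almost every $f\in V$, every quadratic network computing $f$ has at least $\dim V$ parameters and at least $\sqrt{\tfrac43\dim V}-2(d+1)$ neurons. If some piece of $f$ has degree $k$, the depth is at least $\lceil\log_2k\rceil$.*

*Proof.* Choose $\dim V$ points at which evaluation is an isomorphism on $V$. For a fixed architecture, the values of the network at these points are locally Lipschitz in the parameters. They form a null set if there are fewer than $\dim V$ parameters, and there are finitely many such architectures.

A network of size $N$ with widths $d_0=d,d_1,\dots,d_H$ has $3\sum_{h\ge1}d_h(d_{h-1}+1)$ parameters. The sum $\sum_{h\ge2}d_hd_{h-1}$ is at most the total width of the odd layers times that of the even layers, hence at most $N^2/4$. So there are at most $\frac34N^2+3(d+1)N\le\frac34(N+2d+2)^2$ parameters.

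Each activation pattern of a network of depth $H$ gives a polynomial of degree at most $2^H$. One of these agrees with a given piece of $f$ on a set of positive measure, and therefore equals it. ∎

**Remark 1.** Always $\dim S_k(\mathcal T)=O(nk^d)$. The products $\lambda_\tau p$, with $\tau$ a $d$-simplex, give $\dim S_k(\mathcal T)\ge n\binom{k-1}d$. So the dimension is $\Theta(nk^d)$ for $k>d$. If $d\le2$ or $\mathcal T$ is $\gamma$-regular, then $n$ is at most a constant times the number of vertices, and this holds for all $k\ge1$.

The products $\lambda_\tau^{r+1}p$ give the same order for $C^r$ splines when $k\ge2(d+1)(r+1)$. The splines of [1] have degree $2m-1$ and $m$ matching conditions at each interior knot, so their space also has dimension $\Theta(nk)$.

### B. Conventional Subnetworks

We say that a function has *cost* $O(R)$ if a conventional network of depth $O(1)$ and size $O(R)$ computes it. Compositions, linear combinations, maxima and minima of $O(1)$ such functions again have cost $O(R)$.

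We use the following *comparison principle*. Let $u$ and $\kappa\ge0$ be continuous and piecewise linear on $\Omega$, with $u=0$ wherever $\kappa=0$. Then $|u|\le M\kappa$ for some $M$. Indeed, it suffices to check this at the vertices of a triangulation on which both functions are piecewise affine.

The first lemma is proved in the Appendix.

**Lemma 2.** *Let $\Sigma$ be a simplicial complex in $\mathbb R^d$ with $O(n)$ faces, not necessarily pure. Every function that is affine on each face has cost $O(\rho)$. Here $\rho=\sqrt n$ if $d=1$ or $\Sigma$ is a $\gamma$-regular triangulation, and $\rho=n^{1-1/d}$ otherwise.*

**Lemma 3.** *Let $t_1,\dots,t_n$ be distinct reals and let $c_1,\dots,c_n\in\mathbb R^K$. There is a bias-free conventional network with three hidden layers and $O(\sqrt{nK}+K)$ neurons that maps $(\phi,\phi t_i)$ to $\phi c_i$ for all $i$ and all $\phi\ge0$.*

*Proof.* Put $B=\lceil\sqrt{n/K}\rceil$ and $A=\lceil n/B\rceil$. Pad the table to $AB$ entries, sort it, and split it into $A$ consecutive blocks. Write $t_{ab},c_{ab}$ for entry $b$ of block $a$. Let the input be $(\phi,\psi)$ with $\psi=\phi t_{a^*b^*}$. Define $W_1=\phi$, $W_{A+1}=0$ and
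$$W_a=\frac{\sigma(\psi-t_{a-1,B}\phi)-\sigma(\psi-t_{a,1}\phi)}{t_{a,1}-t_{a-1,B}}\qquad(2\le a\le A).$$
Then $U_a=W_a-W_{a+1}$ equals $\phi$ for $a=a^*$ and $0$ otherwise.

The second layer passes on the $U_a$ and computes $E_b=|\psi-\sum_at_{ab}U_a|$. We have $E_{b^*}=0$, and $E_b\ge\delta\phi$ for $b\ne b^*$, where $\delta$ is the smallest gap in the table. Put $Z_b=\sum_aU_ac_{ab}=\phi c_{a^*b}$, and take $M\ge\max_i|c_i|_\infty/\delta$. The output is, coordinatewise,
$$\sum_b\big[\sigma(Z_b-ME_b)-\sigma(-Z_b-ME_b)\big]=Z_{b^*}.$$
The size is $O(A+BK)$. ∎

Let $\mathcal T'$ be the barycentric subdivision of $\mathcal T$. It has $O(n)$ faces. The next lemma shows that its linear splines are essentially no harder than those of $\mathcal T$.

**Lemma 4.** *There are $m=O(1)$ functions $g_1,\dots,g_m\in S_1(\mathcal T)$ such that every member of $S_1(\mathcal T')$ has cost $O(\sqrt n)$ as a function of $(g_1,\dots,g_m)$.*

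*Proof.* Let $\nu$ be a probability vector with at most $d+1$ nonzero entries, sorted as $\nu_{(1)}\ge\nu_{(2)}\ge\cdots$ and followed by zeros. When $\nu_{(j)}>\nu_{(j+1)}$, let $F_j(\nu)$ be the set of indices of the $j$ largest entries. For a real function $t$ of sets, put
$$G_{j,t}(\nu)=(\nu_{(j)}-\nu_{(j+1)})\,t(F_j(\nu)),$$
with value $0$ if the first factor vanishes. The order of the barycentric coordinates is fixed on each simplex of a barycentric subdivision, so $G_{j,t}$ is affine there. Let $\mu=(\lambda_v(x))_v$ be the coordinates of $x$ in $\mathcal T$. Then $x$ is the combination of the barycenters of the faces $F_j(\mu)$ with weights $j(\mu_{(j)}-\mu_{(j+1)})$. Hence every member of $S_1(\mathcal T')$ has the form $\sum_{j=1}^{d+1}G_{j,t_j}(\mu)$.

*Marginals.* Put $e=2d+1$ and $p=2e(d+1)$. Label the vertices of $\mathcal T$ by distinct words of length $p$ over an alphabet of size $a=O(n^{1/p})$. For a set $J$ of positions, let $\pi_J$ restrict a word to $J$. For $|J|=e$, let $\mu^J$ be the image of the measure $\mu$ under $\pi_J$.

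Place the $a^e$ words on $J$ at distinct points of the moment curve in $\mathbb R^e$. Any $2d+2$ points of this curve are affinely independent. So the simplices spanned by at most $d+1$ of the words form a complex, which has $O(a^{e(d+1)})=O(\sqrt n)$ faces. The point of this complex with barycentric coordinates $\mu^J$ has Cartesian coordinates in $S_1(\mathcal T)$. These, over all $J$, are the $g_i$. By Lemma 2 applied to the barycentric subdivision of this complex, every $G_{j,t}(\mu^J)$ has cost $O(\sqrt n)$ as a function of the $g_i$. So does $\Gamma(\mu^J)$, where
$$\Gamma(\nu)=\sum_ii\,\nu_{(i)}=\sum_{u\le v}\min(\nu_u,\nu_v).$$

*Collisions.* Call $J$ *good* at $x$ if $\pi_J$ is injective on the support of $\mu$. Any $d+1$ distinct words are separated by $d$ positions. So at each $x$, every set $I$ of $d+1$ positions lies in a good $J$. The second formula for $\Gamma$ shows that it strictly decreases when two positive entries are merged. Therefore
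$$\kappa_J=\max_{J'}\Gamma(\mu^{J'})-\Gamma(\mu^J)\ge0$$
vanishes exactly where $J$ is good.

Suppose that $t(F)$ depends only on $\pi_I(F)$. For $J\supset I$ it then makes sense on sets of words on $J$, and $G_{j,t}(\mu^J)=G_{j,t}(\mu)$ wherever $\kappa_J=0$. By the comparison principle, for large $M$,
$$G_{j,t}(\mu)=\max_{J\supset I}\big(G_{j,t}(\mu^J)-M\kappa_J\big).$$
This function has cost $O(\sqrt n)$.

*Arbitrary $t$.* The sets $\pi_I(F)$, over all $I$, determine the face $F$. Indeed, let $w$ be a vertex of $F$ but not of $F'$, and let $I$ contain, for each vertex of $F'$, a position where it differs from $w$. Then $\pi_I(w)\notin\pi_I(F')$. Consequently a generic sum $t^*=\sum_It_I\circ\pi_I$ takes distinct values on distinct faces. Both $G_{j,1}(\mu)$ and $G_{j,t^*}(\mu)$ have cost $O(\sqrt n)$. Lemma 3 with $K=1$ turns this pair into $G_{j,t}(\mu)$ for any $t$. ∎

### C. Optimal Spline Representation

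We treat two choices of the network input $z$ together:

- (i) $z=x$, and $R=\rho$ as in Lemma 2;
- (ii) $z=(x,g_1(x),\dots,g_m(x))$, and $R=\sqrt n$.

By Lemmas 2 and 4, in both cases every member of $S_1(\mathcal T')$ has cost $O(R)$ as a function of $z$. In this subsection, faces and hat functions refer to $\mathcal T'$.

For a quadratic network under construction, let $V_h$ be the space of functions on $\Omega$ spanned by $1$ and the outputs of layer $h$. Layer $0$ is the input. If $u,v\in V_h$, one neuron of the next layer computes $\sigma(uv)$, and two put $uv=\sigma(uv)-\sigma(-uv)$ into $V_{h+1}$. In particular, for $h=O(1)$ we can put all monomials of degree $2^h$ into $V_h$ with $O(1)$ neurons. Let $b$ be the least power of two with $b\ge2(d+1)$.

**Lemma 5.** *There is $h_0=O(1)$, with $D_0=2^{h_0}\ge b$, such that any $K$ members of $S_{D_0}(\mathcal T')$ can be put into $V_{h_0}$ with $O(R+\sqrt{nK}+K)$ neurons.*

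*Proof.* We first show how to double the degree while running a conventional network. Let $\mathcal N$ be bias-free with $L=O(1)$ hidden layers, and let $u$ be a tuple of functions. Suppose that $h=O(1)$, $j\le2^h$, and that the entries of $x^\alpha u$ lie in $V_h$ whenever $|\alpha|=2^h-j$. Then a constant multiple of the size of $\mathcal N$ suffices to achieve
$$x^\alpha\mathcal N(u)\in V_{h+L}\quad\text{whenever }|\alpha|=2^{h+L}-j.\tag{1}$$
To see this, factor $x^\alpha=x^{\alpha'}m_h\cdots m_{h+L-1}$, where $m_i\in V_i$ is a monomial of degree $2^i$. Feed in $x^{\alpha'}u$, and replace each neuron $\sigma(\ell)$ placed in layer $i+1$ by the quadratic neuron $\sigma(m_i\ell)$. Monomials are nonnegative on $\Omega$, so they factor out of every ReLU. There are $O(1)$ choices of $\alpha$, which proves (1).

Color each vertex of $\mathcal T'$ by the dimension of the face of $\mathcal T$ whose barycenter it is. Every $d$-simplex of $\mathcal T'$ has one vertex of each color. Assign distinct primes $t_v$ to the vertices, and put
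$$\Lambda_c=\sum_{v\text{ of color }c}\lambda_v,\qquad\Lambda_c^*=\sum_{v\text{ of color }c}t_v\lambda_v .$$
A conventional network with $L=O(1)$ hidden layers and size $O(R)$ computes these $2(d+1)$ functions. It becomes bias-free if $x_0$ is treated as an input. By (1) with $h=0$ and $j=1$, we obtain $x^\alpha\Lambda_c,x^\alpha\Lambda_c^*\in V_L$ for $|\alpha|=2^L-1$.

For a set $C$ of $j\ge1$ colors, let $\Phi_C=\prod_{c\in C}\Lambda_c$ and $\Psi_C=\prod_{c\in C}\Lambda_c^*$. If $|\alpha|=b2^L-j$, then $x^\alpha\Phi_C$ and $x^\alpha\Psi_C$ are products of $b$ members of $V_L$. So $O(1)$ neurons put them all into $V_{L+\log_2b}$.

Given $x\in\Omega$, take a $d$-simplex containing it, and let $F$ be its face with color set $C$. For every other face $F'$ with this color set, $\lambda_{F'}(x)=0$. Moreover,
$$(\Phi_C(x),\Psi_C(x))=\lambda_F(x)\,(1,t_F),$$
where $t_F$ is the product of the primes at the vertices of $F$. The $t_F$ are distinct. For any vectors $c_F\in\mathbb R^K$, Lemma 3 therefore maps $(\Phi_C,\Psi_C)$ to $\sum_Fc_F\lambda_F$, summed over the faces with color set $C$.

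Put $h_0=L+\log_2b+3$. By (1), the entries of $x^\alpha\sum_Fc_F\lambda_F$ with $|\alpha|=D_0-j$ can be put into $V_{h_0}$ using $O(\sqrt{nK}+K)$ neurons. By Lemma 1, any $K$-tuple in $S_{D_0}(\mathcal T')$ is a sum of such expressions over the $O(1)$ pairs $(C,\alpha)$. ∎

**Proposition 2 (Optimal Spline Representation).** *Let $\mathcal T$ be any triangulation with $n$ simplices in $\mathbb R^d$.*

*(a) For every $k>d$, $\;N_k(\mathcal T)=\Theta\big(\sqrt{nk^d}+N_1(\mathcal T)\big)$.*

*(b) There is $H_0=O(1)$ such that, for every $k\ge1$, each $f\in S_k(\mathcal T)$ is computed by a quadratic network of*
$$\text{size }O\big(\sqrt{nk^d}+n^{1-1/d}\big)\quad\text{and depth }\max\{\lceil\log_2k\rceil,H_0\}.$$
*If $\mathcal T$ is $\gamma$-regular, the size is $O(\sqrt{nk^d})$.*

*(c) Suppose that $d\le2$, or that $\mathcal T$ is $\gamma$-regular, or that $k>d$ and $k^d\ge n^{1-2/d}$. Then the size in (b) is $O(\sqrt{\dim S_k(\mathcal T)})$, which is optimal up to a constant factor for almost every $f$. If $k\ge2^{H_0}$, the same network has the least possible depth for almost every $f$.*

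*Proof.* Put $H_0=h_0+2$ and $H=\max\{\lceil\log_2k\rceil,H_0\}$. For either input $z$, we construct a network of depth $H$ and size $O(R+\sqrt{nk^d})$ that computes $f\in S_k(\mathcal T)\subset S_k(\mathcal T')$. Replacing $k$ by $2^H$ changes it by a bounded factor, so assume $k=2^H$.

*Step 1: splitting the exponents.* For a power of two $D$ with $b\le D\le k/4$, let
$$B_D=\{\beta\in(D/b)\,\mathbb N^{d+1}:|\beta|=k-D\},\qquad|B_D|=O((k/D)^d).$$
These sets have the following property:
$$\text{if }|\alpha|\ge k-D/2,\text{ then }\beta\le\alpha\text{ coordinatewise for some }\beta\in B_D.\tag{2}$$
Indeed, rounding the entries of $\alpha$ down to multiples of $D/b$ loses at most $(d+1)D/b\le D/2$. We then lower them in steps of $D/b$ until their sum is $k-D$.

Every term $\lambda_Fx^\alpha$ of Lemma 1 has $|\alpha|\ge k-(d+1)\ge k-D/2$. By (2),
$$f=\sum_{\beta\in B_D}x^\beta f_\beta\qquad\text{with }f_\beta\in S_D(\mathcal T').\tag{3}$$
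Say that the network *reaches* $D$ if, for some expansion (3), all $f_\beta$ lie in $V_{\log_2D}$.

*Step 2: growing layers.* Let $D_1$ be the largest power of two not exceeding $\max\{D_0,(k^d/n)^{1/(2d)}\}$. Since $k\ge4D_0\ge16$, we have $D_0\le D_1\le k/4$. We claim that $O(R+\sqrt{nk^d})$ neurons reach $D_1$.

If $D_1=D_0$, then $k^d=O(n)$. Lemma 5 with $K=|B_{D_0}|=O(k^d)$ proves the claim.

If $D_1>D_0$, Lemma 5 puts a basis of $S_{D_0}(\mathcal T')$ into $V_{h_0}$ with $O(R+n)$ neurons. By Lemma 1, for $D\ge D_0$ the space $S_{2D}(\mathcal T')$ has a basis consisting of products of two members of $S_D(\mathcal T')$. So a layer of $O(nD^d)$ neurons passes from all of $S_D(\mathcal T')$ to all of $S_{2D}(\mathcal T')$. The widths grow geometrically, and their sum up to $D_1$ is $O(nD_1^d)=O(\sqrt{nk^d})$.

*Step 3: shrinking layers.* For each of the $O(1)$ monomials $y$ of degree $b$, repeated squaring puts $y^{D/b}$ into $V_{\log_2D}$ for all the values of $D$ above. This takes $O(\log k)$ neurons in total.

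Suppose that we have reached $D<k/4$. By (2), for each $\beta\in B_D$ we can choose $\beta'\in B_{2D}$ with $\beta'\le\beta$. The entries of $\beta-\beta'$ are multiples of $D/b$ with sum $D$, so $x^{\beta-\beta'}$ is one of the powers $y^{D/b}$. A layer of $2|B_D|$ neurons forms the products $x^{\beta-\beta'}f_\beta$. Grouping them by $\beta'$ gives an expansion (3) for $2D$. The widths now decrease geometrically, so we reach $k/4$ with $O((k/D_1)^d)=O(\sqrt{nk^d})$ further neurons.

*Step 4: the output.* For $D=k/4$, the sum (3) has $O(1)$ terms, and each $x^\beta$ is a product of three powers $y^{D/b}$. Thus $f$ is a sum of $O(1)$ products $u_1u_2u_3u_4$ with $u_i\in V_{H-2}$. We have
$$16\,u_1u_2u_3u_4=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,v_{\epsilon\epsilon'}^2,\qquad v_{\epsilon\epsilon'}=(u_1+\epsilon u_2)(u_3+\epsilon'u_4).$$
Layer $H-1$ computes $\sigma(\pm v_{\epsilon\epsilon'})$. Since $v^2=\sigma(v)^2+\sigma(-v)^2$, the power term of the output neuron produces $f$.

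*Conclusion.* Input (i) gives (b). Part (c) follows from (b), Proposition 1 and Remark 1.

For (a), compute each $g_i$ by a quadratic network of size at most $N_1(\mathcal T)$, and replace its output $q$ by the pair $\sigma(\pm q)$. Pad these $O(1)$ networks to a common depth, which is at most $N_1(\mathcal T)$, and carry $x$ alongside. With $O(N_1(\mathcal T))$ neurons we obtain a layer whose span contains the entries of input (ii). It serves as $V_0$, which proves the upper bound. The lower bound follows from $S_1(\mathcal T)\subset S_k(\mathcal T)$, Proposition 1 and Remark 1. ∎

**Remark 2.** In case (c), the network has $O(\dim S_k(\mathcal T))$ parameters even when zero weights are counted. One network is thus optimal in the order of its size, in the order of its parameter count and, for $k\ge2^{H_0}$, in its exact depth. By Remark 1, this remains true for the univariate splines of [1] with arbitrary knots, and for $C^r$ splines with $k\ge2(d+1)(r+1)$.

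### D. Highly Smooth Splines

For $0\le r<k$, the univariate $C^r$ splines of degree $k$ with $n$ pieces form a space of dimension $k+1+(n-1)(k-r)$. When $r$ is close to $k$, this is much smaller than $nk$, and the network can shrink accordingly.

**Proposition 3 (Smooth Univariate Splines).** *Every such spline is computed by a quadratic network of size $O(\sqrt{n(k-r)}+k\log(2k))$ and depth $O(\log(2k))$. The size is optimal up to a constant factor when $n(k-r)\ge(k\log(2k))^2$.*

*Proof.* Put $p=\lceil k/(k-r)\rceil$. Group the intervals into $n'=\lceil n/p\rceil$ consecutive blocks of at most $p$ intervals. Enlarge each block within $\Omega$ by a third of the shortest interval on each side. Enlarged blocks of equal parity are disjoint. On the enlarged block number $I$,
$$f(x)=P_I(x)+\sum_{i=0}^p\sigma(x-t_{I,i})^{r+1}P_{I,i}(x),\qquad\deg P_I\le k,\quad\deg P_{I,i}<k-r .$$
The knots $t_{I,i}$ and the coefficients form a vector $c_I\in\mathbb R^K$ with $K=O(k)$. By repeated squaring, a quadratic network of width $O(k)$ and depth $O(\log(2k))$ evaluates the right side from $(x,c_I)$.

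Some linear spline with $O(n')$ pieces equals $I$ on each enlarged even block $I$. Compute it by Lemma 2, and apply Lemma 3 with $\phi=1$ to retrieve $c_I$. This costs $O(\sqrt{n'K}+K)=O(\sqrt{n(k-r)}+k)$. We obtain a network $f_0$ equal to $f$ on the enlarged even blocks, and likewise $f_1$ for the odd blocks. Let $w$ be a linear spline with $O(n')$ pieces that is $1$ on the even blocks and $0$ outside their enlargements. Then $f=wf_0+(1-w)f_1$. Optimality follows from Proposition 1. ∎

## IV. DISCUSSION AND CONCLUSION

We have extended the universal spline theorem of [1] to a tight quantitative statement in every dimension. On any mesh, the size needed for splines of degree $k>d$ has the order of the square root of their dimension plus the size needed for linear splines.

Some questions remain open. For $d\ge3$ without shape regularity, we place the worst case of $N_1(\mathcal T)$ only between the orders $\sqrt n$ and $n^{1-1/d}$. We have not optimized $H_0$, so for small $k$ the depth is optimal only up to an additive constant. Finally, the constructions use real weights that may be large, and they make no claim about numerical stability or training.

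## APPENDIX

This appendix proves Lemma 2.

**Setting.** Let $P_1,\dots,P_n$ be pairwise disjoint closed $d$-simplices in a cube $X$. Put $\rho=\sqrt n$ if they are $\gamma$-regular, as they are for $d=1$ with $\gamma=2$. Otherwise put $\rho=n^{1-1/d}$. We use two published results, whose triangles and simplices are closed and possibly unbounded, and one volume estimate.

**(F1)** [18] Given $m$ segments in the plane with $\chi$ intersecting pairs, and $1\le r\le m$, the plane is covered by $O(r+\chi r^2/m^2)$ triangles whose interiors each meet at most $m/r$ segments.

**(F2)** [17] There is $s>1$, depending only on $e$, with the following property. Given $m$ hyperplanes in $\mathbb R^e$, there are subdivisions $\Xi_0=\{\mathbb R^e\},\Xi_1,\dots$, defined while $s^j\le m$, such that $\Xi_j$ has $O(s^{ej})$ simplices whose interiors each meet at most $m/s^j$ hyperplanes. Each member of $\Xi_{j-1}$ is subdivided into $O(1)$ members of $\Xi_j$, its children.

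**(F3)** Among $\gamma$-regular simplices with disjoint interiors, only $O(1)$ of diameter at least $\ell$ meet a given cube of side $\ell$. To see this, shrink each of them to diameter $\ell$ about a point that it shares with the cube, and compare volumes.

**Lemma 6.** *The cube $X$ is covered by $O(\rho)$ closed convex polytopes, each defined by $O(1)$ inequalities and each meeting $O(\rho)$ of the $P_i$.*

*Proof.* We may assume that $n$ is large.

*Regular simplices.* Subdivide $X$ dyadically. Attach $P_i$ to the closed cubes that it meets in the first generation of side at most $\operatorname{diam}P_i$. There are $O(n)$ attachments, and $O(1)$ per cube by (F3). Going from fine to coarse, mark a cube if it and its descendants carry at least $\sqrt n$ uncharged attachments, and charge these to it. Mark $X$ in any case and charge the rest to it. There are $O(\sqrt n)$ marked cubes, each charged at most $2^d\sqrt n+O(1)$ attachments.

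Call the marked cubes and their pairwise least common ancestors *nodes*. There are $O(\sqrt n)$ nodes, and they are closed under taking least common ancestors. So a child $Q$ of a node contains at most one maximal node $Q^\circ$; let $Q^\circ$ be empty if there is none. The closures of the sets $Q\setminus Q^\circ$ cover $X$, and each is a union of at most $2d$ boxes.

Consider the simplices meeting one such closure. By (F3), $O(1)$ of them have diameter at least the side of $Q$. Each of the others is attached to a descendant of $Q$ not contained in $Q^\circ$. All these attachments are charged to the same marked cube, so there are $O(\sqrt n)$ of them.

In the remaining cases, enlarge the $P_i$ slightly so that they stay disjoint and their vertices are generic. We cover $\mathbb R^d$ and then intersect with $X$.

*The case $d=2$.* Apply (F1) to the $3n$ edges, with $\chi=3n$ and $r=\sqrt n$. An edge that meets a triangle of the covering but not its interior contains a corner or has an endpoint on a side. By genericity there are $O(1)$ such edges. If $P_i$ meets the triangle but its edges do not, then it contains the triangle, and this happens for at most one $i$.

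*The case $d\ge3$.* Project along the last coordinate. Apply (F2) to the $O(n)$ hyperplanes of $\mathbb R^{d-1}$ spanned by the projected $(d-2)$-faces. By genericity, each point lies on $O(1)$ of them.

Call $P_i$ *short* for $\Delta\in\Xi_j$ if one of its hyperplanes meets $\Delta$. A hyperplane that meets $\Delta$ but not its interior contains a face of $\Delta$. Hence $O(n/s^j)$ simplices are short for $\Delta$. Call $P_i$ *long* if it is not short and its projection meets $\Delta$. Then the projection of some facet meets $\Delta$ while its boundary does not, so this facet contains the graph of an affine function over $\Delta$. Fix one such graph for each long simplex. These graphs are disjoint and thus vertically ordered.

A *cell* of level $j$ is the part of a prism $\Delta\times\mathbb R$, $\Delta\in\Xi_j$, between a floor and a ceiling. Each of these is either absent or an affine graph inside a long simplex. Start with the cell $\mathbb R^d$ at level $0$. Let $m(C)$ be the number of short simplices meeting a cell $C$. Declare $C$ final if $m(C)\le\rho$ or $s^j\ge n^{1/d}$. Otherwise, for each child $\Delta'$ of $\Delta$, cut the part of $C$ over $\Delta'$ along every $\lceil\rho\rceil$-th graph over $\Delta'$ lying strictly between its floor and ceiling.

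The intersection of a simplex with a prism is convex, so it cannot cross a graph belonging to another simplex. Consequently each cell meets $O(\rho)$ long simplices, and a short simplex meets at most one cell over $\Delta$. Every final cell therefore meets $O(\rho)$ simplices. A nonfinal cell meets $O(m(C))$ simplices and produces $O(m(C)/\rho)$ new cells. So level $j$ produces
$$O\big(s^{(d-1)j}\cdot ns^{-j}/\rho\big)=O\big(n^{1/d}s^{(d-2)j}\big)$$
cells. The sum over $s^j<n^{1/d}$ is geometric and equals $O(\rho)$. ∎

**Lemma 7.** *Let $\varphi_i=\sigma(\min_{0\le j\le d+1}\ell_{ij})$, with affine $\ell_{ij}$, vanish outside $P_i$. Then $\varphi=\sum_i\varphi_i$ has cost $O(\rho)$ on $X$.*

*Proof.* Assume $X=[0,1]^d$. Write the polytopes of Lemma 6 as $C_a=\{\psi_a\ge0\}$, where $\psi_a$ is a minimum of $O(1)$ affine functions. Choose $\eta>0$ so that, for every $a$, the set $\{\psi_a\ge-\eta\}$ meets the same simplices as $C_a$.

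The finitely many maps $(\psi_{a_0},\dots,\psi_{a_d}):\mathbb R^d\to\mathbb R^{d+1}$ have null images. Choose $(\theta_0,\dots,\theta_d)\in(-\eta,0)^{d+1}$ outside all of them. By compactness there is $\epsilon>0$ such that each $x\in X$ has an index $t$ with $|\psi_a(x)-\theta_t|\ge2\epsilon$ for all $a$.

For each $t$, compute
$$u_a=\min\{1,\sigma((\psi_a-\theta_t)/\epsilon)\},\qquad e_a=\sigma\Big(u_a-\sum_{a'<a}u_{a'}\Big),$$
$$y_a=\sigma\big(x+(e_a-1)\mathbf 1\big),\qquad w_t=\sigma\Big(1-\sum_a\sigma\big(2-|\psi_a-\theta_t|/\epsilon\big)\Big).$$
At each point of $X$, some $w_t$ equals $1$. If $w_t>0$, then all $u_a$ lie in $\{0,1\}$. In that case $e_a=1$ for the first $a$ with $\psi_a>\theta_t$, all other $e_a$ vanish, and $y_a=e_ax$.

List the simplices meeting $C_a$ as $i(a,1),\dots,i(a,B)$, with $B=O(\rho)$, padding with an index whose affine functions are zero. Write $\ell_{ij}(x)=p_{ij}^\top x+c_{ij}$, and compute
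$$z_t=\sum_{b=1}^B\sigma\Big(\min_j\sum_a\big(p_{i(a,b),j}^\top y_a+c_{i(a,b),j}\,e_a\big)\Big).$$
Wherever $w_t>0$ we have $z_t=\varphi$. Hence $\varphi=\max_t\min(z_t,Mw_t)$ for $M\ge\max\varphi$. Every step has cost $O(\rho)$. ∎

Lemma 7 yields a *gluing rule*: given affine functions $\ell_i$ and an open set $U\subset X$ containing all $P_i$, some function of cost $O(\rho)$ equals $\ell_i$ on each $P_i$ and vanishes on $X\setminus U$. By taking differences, we may assume $\ell_i\ge0$ on $P_i$. Dilate the $P_i$ slightly about their barycenters to disjoint simplices in $U$, with barycentric coordinates $\beta_{ij}$. Then apply Lemma 7 to $\varphi_i=\sigma(\min(\ell_i,M\beta_{i0},\dots,M\beta_{id}))$ with $M$ large.

*Proof of Lemma 2.* Let $g$ be the given function and $\Omega$ the union of the faces. After adding a constant, $g\ge0$. Take $X$ large enough to contain all simplices used below in its interior.

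*Regular triangulations.* For a $d$-simplex $\tau$, let $g_\tau$ be the affine piece of $g$ and $\beta_0,\dots,\beta_d$ the barycentric coordinates. Put
$$\varphi_\tau=\sigma\big(g_\tau+M\min(0,\beta_0,\dots,\beta_d)\big).$$
Then $\varphi_\tau=g$ on $\tau$. For large $M$, the comparison principle gives $\varphi_\tau\le g$ on $\Omega$, and $\varphi_\tau$ vanishes outside any prescribed slight dilation of $\tau$. By (F3), greedy coloring in order of decreasing diameter splits the simplices into $O(1)$ classes of pairwise disjoint ones. So $g$ is the maximum, over the classes, of sums covered by Lemma 7. This also settles $d=1$, after attaching a short edge to each isolated vertex.

For arbitrary complexes and $d\ge2$ we use induction on $d$.

*All vertex stars at once.* Number the vertices by distinct integers $\iota(v)$. Let $K_v$ be the union of the cones generated by $F-v$ over the faces $F\ni v$. On these faces, $g(x)=g(v)+h_v(x-v)$, where $h_v:K_v\to\mathbb R$ is linear on each cone. We claim that one function $\mathcal H$ of cost $O(\rho)$ satisfies
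$$\mathcal H(y,\iota(v)y)=h_v(y)\qquad\text{for all }v\text{ and all }y\in K_v.\tag{4}$$

Write $|y|$ for the maximum norm. For each of the $2d$ functionals $\xi(y)=\pm y_i$, choose a coordinate vector $e_\xi$ with $\xi(e_\xi)=0$. The sets
$$\{y\in K_v:\xi(y)=1,\ |y|\le2\}+5\iota(v)e_\xi$$
are pairwise disjoint. Together they form a polytopal complex in the hyperplane $\xi=1$, whose barycentric subdivision has $O(n)$ faces. The translated functions $h_v$ are affine on these faces. By induction, one network of depth $O(1)$ and size $O(\rho)$ computes them all. Multiply its biases by $\xi(y)$ to obtain a positively homogeneous network $\mathcal H_\xi$ on $\mathbb R^d$. Then
$$A_\xi:=\mathcal H_\xi\big(y+5\xi(\iota(v)y)e_\xi\big)=h_v(y)\qquad\text{if }y\in K_v\text{ and }|y|\le2\xi(y).$$
Choose $M$ with $|h_v(y)|\le M|y|$ for all $v$ and $y\in K_v$. Then
$$h_v(y)+M|y|=\max_\xi\min\big\{A_\xi+M|y|,\ 2M\sigma(2\xi(y)-|y|)\big\}.$$
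Indeed, each minimum is at most the left side, and equality holds when $\xi(y)=|y|$. This proves (4).

*Covering by stars.* For $j=0,\dots,d$ in turn, we choose $d$-simplices $P_F\subset\operatorname{int}P_F'$ for all $j$-dimensional faces $F$, so that the interiors of the $P_F$ chosen so far cover the $j$-skeleton. The part of $F$ not yet covered is a compact subset of its relative interior. It therefore lies in a $j$-simplex $F^-$ inside the relative interior. Choose $P_F$ with $F^-\subset\operatorname{int}P_F$. Take $P_F$ and $P_F'$ so close to $F^-$ that the $P_F'$ for this $j$ are pairwise disjoint and $P_F'$ meets only faces containing $F$.

Fix a vertex $v_F$ of each $F$. For each $j$, the gluing rule gives functions that equal $g(v_F)$, $x-v_F$ and $\iota(v_F)(x-v_F)$ on every $P_F'$ with $\dim F=j$. By (4), we obtain a function $\tilde g_j$ of cost $O(\rho)$ that equals $g$ on $\Omega\cap\bigcup_{\dim F=j}P_F'$. The gluing rule also gives $\omega_j$ that equals $\max g$ on these $P_F$ and vanishes outside these $P_F'$. The $P_F$ of all dimensions cover $\Omega$, so $g=\max_j\min(\tilde g_j,\omega_j)$ on $\Omega$. ∎
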